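# THE RATE OF GAUSSIAN APPROXIMATION OF THE EMPIRIC PROCESS FOR INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Rechtschaffen [15] gave conditions under which the empiric process, that is, the uniform quantile process, of independent observations with different distributions has a Gaussian weak limit. This paper studies the rate. Given $n$ independent observations with continuous distributions, we ask how closely their empiric process can be coupled, in the uniform norm, with the Gaussian process that has the covariance of their empirical process.

The main result, Theorem 1.3, is a coupling whose error exceeds $C\Lambda n^{-1/2}(\log n+x)$ with probability at most $e^{-x}$. Here $C$ is absolute and $\Lambda$ is an explicit index of heterogeneity, assumed finite and equal to 1 for a common distribution. No smoothness is required. Three further results show how sharp this is.

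- The best root mean square error has exact order $n^{-1/2}\log n$ if the pairwise $\chi^2$ divergences are bounded. The same holds if the observations come, in proportions bounded below, from finitely many fixed populations that cannot be split into two mutually singular groups (Corollary 1.1).
- For $\Lambda$ up to $n^{1/4}$, the bound cannot be improved in general by more than its logarithm (Theorem 1.4).
- Over all continuous distributions, the worst error has exact order $n^{-1/4}(\log n)^{1/2}$, even if any Gaussian process is allowed (Theorem 1.5).

The empirical process, in contrast, always admits the error $n^{-1/2}\log^3n$ (Lemma 1.5). Thus the two processes, interchangeable for weak convergence ([15], Lemma 1.1), can have different exponents.

The main idea is to approximate the empirical distribution function by a stochastic flow, a random homeomorphism that has the same law as its inverse.

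## 1. Theoretical preliminaries

Write $\rho(x,y)=\sup_{0\le t\le1}|x(t)-y(t)|$. Hilbert norms, lengths and cardinalities are denoted by $|\cdot|$, and the $L^p$ norm of a random variable by $\|\cdot\|_p$, with $p\ge2$. The letters $c,C$ denote positive absolute constants. We *glue* two couplings with a common marginal by making them conditionally independent given it.

For a common distribution, Komlós, Major and Tusnády [11] coupled the empirical process with a Brownian bridge at the rate $n^{-1/2}\log n$. Csörgő and Révész [3] obtained that rate for the quantile process. They needed a different bridge, since by Kiefer's theorem [9] the sum of the two processes has order $n^{-1/4}(\log n)^{1/2}$. Their proof uses the representation of uniform order statistics by exponential sums, which is unavailable for unequal distributions. For the weak theory in that case see [15], [16] and [17, Chapter 25], and for a recent application see [5]. We know of no earlier bound for the empiric process in this setting that passes $n^{-1/4}$.

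We use the following published results.

**(A)** ([12], Corollary 1.5.) Vectors with $\sum v_ev_e^\top\le I$ and $|v_e|^2\le a$ can be divided into $k$ classes, in each of which $\sum v_ev_e^\top\le(k^{-1/2}+a^{1/2})^2I$. (Append short vectors to reach the case of equality stated there.)

**(B)** ([13].) If $(w_e,x_e)$ are independent bivariate normal pairs with correlation $\theta\ge0$, then $E\varphi(w)\chi(x)\le\|\varphi(w)\|_{1+\theta}\|\chi(x)\|_{1+\theta}$.

**(C)** ([14], [4].) For a standard normal vector $g$ and smooth Lipschitz $\varphi$, $\|\varphi(g)-E\varphi(g)\|_p\le Cp^{1/2}\||\nabla\varphi(g)|\|_p$. For a continuous martingale started at 0, $\|N_1\|_p\le Cp^{1/2}\|\langle N\rangle_1^{1/2}\|_p$.

**(D)** (Talagrand's inequality [10] and the matrix Bernstein inequality [19].) Let $\xi_i\in\mathbb R^D$ be independent with $|\xi_i|\le a$, and let $\sum E\xi_i\xi_i^\top\le\sigma^2I$. Then

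$$\Big\|\,\Big|\sum(\xi_i-E\xi_i)\Big|\,\Big\|_p\le C\Big\{\Big(\sum E|\xi_i|^2\Big)^{1/2}+\sigma p^{1/2}+ap\Big\}.$$

The operator norm of $\sum(\xi_i\xi_i^\top-E\xi_i\xi_i^\top)$ has $L^p$ norm at most $C(\sigma aq^{1/2}+a^2q)$, where $q=p+\log D$.

**(E)** ([8], Chapter V, Section 2.) A Stratonovich equation $d\phi_u=\sum v_k(\phi_u)\circ dw_k(u)$, with finitely many smooth compactly supported fields, generates a flow of diffeomorphisms. The inverse of $\phi_1$ is the time-one map of the same equation driven by $w(1-u)-w(1)$. In particular $\phi_1^{-1}$ and $\phi_1$ have the same law.

**(F)** ([7].) For a Gaussian vector $Y$ with any mean, a seminorm $\Phi$, $a>0$ and $s\ge1$, we have $P[\Phi(Y)>sa]\le P[\Phi(Y)>a]^{(s+1)/2}$.

The rest of this section provides a tool for replacing random signs by normal variables. It treats a fixed fraction of the signs at a time, as in partial colouring [18]. The individual step borrows from martingale embeddings [6] and from Stein's method with Gaussian smoothing [2].

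Fix real pairs $(u_e,u_e')$, $1\le e\le N$, and put $f_t(e)=1[u_e\le t]-1[u_e'\le t]$. Let $A$ have the rows $f_t$, for $t$ in a finite set, and let $A_H$ consist of its columns in $H$. For $a\ge1$, take every $\lceil a\rceil$-th of the $2|H|$ ordered endpoints belonging to $H$. This *$a$-grid* has at most $2|H|/a$ points. In $\mathbb R^H$, every $f_t$ lies within $a^{1/2}$ of the span of the $f_s$ with $s$ in the grid.

Let $\tau_0$ be a large absolute constant, and put $\tau_{j+1}=\tau_j^{6/5}$.

**LEMMA 1.1.** *Every nonempty $H$ has a subset $M$ with $|M|\ge|H|/64$ and the following properties, where $H'=H\setminus M$.*

*(i) There is a matrix $A'$ with $A'A'^\top\le\frac12A_{H'}A_{H'}^\top$ such that the rows of $A'-A_M$ have norm at most 16.*

*(ii) There are orthogonal projections $\Pi_0\ge\Pi_1\ge\dots\ge\Pi_k=0$ in $\mathbb R^M$ with $\Pi_j(e,e)\le\tau_j^{-4}$. For each row $f$ of $A_M$, the vector $(I-\Pi_j)f$ has squared norm at most $\tau_j^5$ and entries in $[-1,1]$.*

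PROOF. Let $\Pi$ project $\mathbb R^H$ onto the span associated with the 64-grid. Its trace is at most $|H|/32$, so at least half of its columns have squared norm at most $1/16$. Apply (A) to these columns with 16 classes. The largest class $M^0$ has $m_0\ge|H|/32$ elements, and $|v_{M^0}|^2\le|v|^2/4$ on the range of $\Pi$.

For any $M\subset M^0$ it follows that $|v_M|^2\le|v_{H'}|^2/3$ on that range. Hence $v_M=Wv_{H'}$ there, for a linear map $W$ of norm at most $3^{-1/2}$. Every row of $A_H$ is within 8 of the range, so $A'=A_{H'}W^\top$ satisfies (i).

Let $S_j$ be the union of the $\tau_i^5$-grids of $M^0$ for $i\ge j$. Then $|S_j|\le d_j=4m_0\tau_j^{-5}$. For $M\subset M^0$, let $\Pi_j$ project $\mathbb R^M$ onto the span of the $f_s$, $s\in S_j$. Regard $e$ as an edge joining the cells, cut out by $S_j$, that contain $u_e$ and $u_e'$. The range of $\Pi_j$ is the space of gradients on this multigraph. By Kirchhoff's theorem, $\Pi_j(e,e)$ is the fraction of maximal forests that contain $e$.

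Starting from $M^0$, delete an edge whenever $\Pi_j(e,e)>\tau_j^{-4}$ for some $j$, and recompute. At level $j$ the number of maximal forests never increases, and it is initially at most $(3m_0/d_j)^{d_j}$. A deletion caused by level $j$ either removes a bridge, which happens at most $d_j$ times, or multiplies this number by less than $1-\tau_j^{-4}$. So level $j$ causes at most $Cm_0\tau_j^{-1}\log\tau_j$ deletions. If $\tau_0$ is large, at least half of $M^0$ survives. Call the surviving set $M$.

Only the bound on the entries remains. A point $t\notin S_j$ splits one cell in two. The vector $(I-\Pi_j)f_t$ is the unique shortest gradient of a function that equals 1 on the left part, equals 0 on the right part, and is constant on each other cell. Truncating that function to $[0,1]$ increases no entry of its gradient in absolute value. The entries therefore lie in $[-1,1]$. ∎

**LEMMA 1.2.** *Let $M$ be as in Lemma 1.1. Let $\varepsilon$ be uniform on $\{-1,1\}^M$, and let $g$ be an independent standard normal vector. The pair $(\varepsilon,g)$ can be coupled with $x\sim N(0,2I)$ so that $\|\langle f,\varepsilon+g-x\rangle\|_p\le Cp$ for all $p\ge2$ and all rows $f$ of $A_M$.*

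PROOF. Let $Q_s$, $0\le s\le k$, interpolate linearly through $\Pi_k,\dots,\Pi_0$. On *stage $j$* its derivative $\dot Q$ is the projection $\Pi_j-\Pi_{j+1}$. With an independent Brownian motion $w$, put

$$G_s=\int_0^s\dot Q\,dw,\qquad Y_s=Q_s\varepsilon+G_s.$$

Given $Y$ up to time $s$, the law of $\varepsilon$ is proportional to $\exp\{\langle\varepsilon,Y_s\rangle-\frac12\langle\varepsilon,Q_s\varepsilon\rangle\}$. The process $\beta_s=Y_s-\int_0^s\dot Q\,E[\varepsilon\mid Y_u]\,du$ is a continuous martingale in the filtration of $Y$. Its bracket $Q_s$ is deterministic, so it is Gaussian. Differentiating $(I+Q_s)^{-1}Y_s$ gives

$$Y_k=2\int_0^k(I+Q)^{-1}d\beta+2\int_0^k(I+Q)^{-2}\dot Q\,E[\varepsilon-G_s\mid Y_s]\,ds.\tag{1}$$

The first term is $N(0,2\Pi_0)$. Complete it to $x$, and complete $G_k$ to $g$, with independent normal components orthogonal to the range of $\Pi_0$. Since $|(I-\Pi_0)f|\le C$, the orthogonal part of $\varepsilon+g-x$ contributes at most $Cp^{1/2}$.

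Fix $s$ in stage $j$, and write $q_e=Q_s(e,e)\le\tau_j^{-4}$ and $y_e=G_e+q_e\varepsilon_e$. The variable $y_e$ is determined by $Y_s$ and the other signs, and given these, $\varepsilon_e$ has mean $\tanh y_e$. Thus

$$E[\varepsilon_e-G_e\mid Y_s]=E[\psi_e(y_e)\mid Y_s],\qquad\psi_e(y)=(1+q_e)\tanh y-y.$$

Put $b=(\Pi_j-\Pi_{j+1})f$, so that $|b|\le\tau_j^3$ and $\max|b_e|\le2$. By Jensen's inequality, the contribution of stage $j$ in (1) is at most the supremum over $s$ of $\|X\|_p$, where $X=\sum b_e\psi_e(y_e)$.

The function $\psi_e$ is odd and 1-Lipschitz. Hence $E[X\mid\varepsilon]=\sum b_e\mu_e\varepsilon_e$ with $|\mu_e|\le q_e$. Also $|\psi_e'(y_e)|\le5q_e+4\min(1,G_e^2)$. Khintchine's inequality and (C) give

$$\|X\|_p\le Cp^{1/2}\Big\{\tau_j^{-1}+\Big\|\Big(\sum b_e^2\min(1,G_e^4)\Big)^{1/2}\Big\|_p\Big\}.$$

Bound the minimum in turn by $1$, by $G_e^2$ and by $G_e^4$. Using Gaussian concentration in the second case and Minkowski's inequality in the third, we get

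$$\|X\|_p\le Cp^{1/2}\min(\tau_j^3,\ \tau_j+p^{1/2},\ p/\tau_j).$$

Use the first bound when $\tau_j\le p^{1/6}$ and the third when $\tau_j>p^{1/2}$. Both sums are dominated by geometric series. At most seven indices remain, and the second bound applies to them. The total is at most $Cp$. ∎

**THEOREM 1.1.** *Independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$ can be coupled with $Y\sim N(0,AA^\top)$ so that $E\exp\{c|(A\varepsilon-Y)(t)|\}\le(2N)^C$ for every row $t$.*

PROOF. We first describe one step, with $H,M,H',A'$ as in Lemma 1.1. Let $g_1,g_2,g_3$ be independent standard normal vectors in $\mathbb R^M$, and put $x=2^{-1/2}(g_1+g_2)+g_3$. Glue $(\varepsilon_M,g)$ to $x$ by Lemma 1.2. Let $V$ be an independent centred normal vector with covariance $\frac12A_{H'}A_{H'}^\top-A'A'^\top$. Put

$$\xi=V+2^{-1/2}A_Mg_2+A'g_3,\qquad\xi'=V+A'g,\qquad\zeta=2^{-1/2}A_Mg_1.$$

Then $\xi$ and $\xi'$ are normal with covariances $\frac12A_HA_H^\top$ and $\frac12A_{H'}A_{H'}^\top$. Moreover $\zeta$ is independent of $\xi$, and $\varepsilon_M$ is independent of $\xi'$. The error

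$$\Psi=\xi'+A_M\varepsilon_M-\xi-\zeta=A_M(\varepsilon_M+g-x)+(A'-A_M)(g-g_3)$$

satisfies $Ee^{c|\Psi(t)|}\le C$.

Let $w=2^{-1/2}g_2+g_3$. The sequence $(g_2,g_3),w,x,g$ is a Markov chain, and $w$ and $x$ have correlation $3^{1/2}/2$. By Jensen's inequality, (B) therefore holds for functions of $(g_2,g_3)$ and of $g$, with exponent $q=1+3^{1/2}/2<2$. For $\varphi,\chi\ge0$, condition on $V$ and apply it to $\varphi(\xi)^{2/q}$ and $\chi(\xi')^{2/q}$. Hölder's inequality, followed by the Cauchy–Schwarz inequality in $V$, yields

$$E\big[\varphi(\xi)e^{\theta\Psi(t)}\chi(\xi')\big]\le C\|\varphi(\xi)\|_2\|\chi(\xi')\|_2,\qquad|\theta|\le c.\tag{2}$$

Start with all $N$ columns and repeat, gluing the $\xi$ of each step to the $\xi'$ of the preceding step. After $R\le C\log(2N)$ steps no column is left. We obtain $\xi_0,\dots,\xi_R=0$. Each $\zeta_r$ is independent of all earlier steps and of $\xi_0$. By induction, $\xi_r$ is independent of the signs produced so far. So all the signs are independent, $Y=\xi_0+\sum\zeta_r$ has the required law, and $A\varepsilon-Y=\sum\Psi_r$.

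By (2) and duality, the $L^2$ norm of $E[\exp\{\theta\sum_{i\le r}\Psi_i(t)\}\mid\xi_r]$ grows by at most a factor $C$ at each step. This proves the theorem. ∎

## 2. Notation

From now on $n\ge8$, and $X_1,\dots,X_n$ are independent with continuous distribution functions $F_i$. Put $\bar F_n=n^{-1}\sum F_i$, $\delta=n^{-1/2}$ and $\iota(t)=t$. Let

(N1) $$U_i=\bar F_n(X_i),\qquad b_i(t)=P[U_i\le t].$$

Since $n^{-1}\sum b_i=\iota$, each $b_i$ has a bounded density $b_i'$. Let $Z$ be the continuous centred Gaussian process with covariance

(N2) $$h(s,t)=s\wedge t-n^{-1}\sum b_i(s)b_i(t).$$

The function $h$ is 1-Lipschitz in each variable, and $\operatorname{Var}\int f\,dZ\le\int f^2$. The empirical distribution function is

(N3) $$\hat F_n(t)=n^{-1}\sum1[U_i\le t].$$

Let $F_n^*$ be the polygon through the points $(i/(n+1),U_{(i)})$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Its inverse $\tilde F_n$ satisfies $\rho(\tilde F_n,\hat F_n)\le1/n$. The empiric process and its best coupling error are

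(N4) $$L_n^*=n^{1/2}(F_n^*-\iota),$$

(N5) $$r_n=\inf\|\rho(L_n^*,Z)\|_2,$$

where the infimum is over all couplings. In [15] a limit $F$ takes the place of $\bar F_n$. This changes $L_n^*$ by at most $n^{1/2}\sup|\bar F_n-F|$.

Write $1_t=1_{(0,t]}$. On $L^2[0,1]$ define

(N6) $$Kf=n^{-1}\sum\langle b_i',f\rangle b_i'.$$

Then $0\le K\le I$, $K1=1$ and $h(s,t)=\langle(I-K)1_s,1_t\rangle$. Heterogeneity is measured by

(N7) $$\gamma=\inf\Big\{n^{-1}\sum\operatorname{Var}f(U_i):\int f=0,\ \int f^2=1\Big\},$$

(N8) $$\kappa=\sup_{0\le t\le1-\delta}\delta^{-1}|K(1_{t+\delta}-1_t)|,\qquad\Lambda=\kappa\gamma^{-1/2}.$$

Thus $\gamma$ is the spectral gap of $K$, and $1-\gamma$ is the squared maximal correlation between a uniformly chosen label $i$ and $X_i$. The function $\delta^{-1}K(1_{t+\delta}-1_t)$ is a convex combination of the $b_i'$, so $1\le\kappa\le\max_i|b_i'|$. Since $K$ preserves positivity,

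$$|K(1_t-1_s)|\le\kappa(|t-s|+\delta).\tag{3}$$

Let $T$ be the dyadic grid in $[0,1]$ with mesh in $(1/(2n),1/n]$. When $p\ge\log n$, taking a maximum of $n^C$ variables costs only a constant factor in $L^p$. We use this without further mention. Applied to pairs of grid points and to the oscillations within cells, it shows that

(N9) $$\Omega=\sup_{s,t}\frac{|Z(s)-Z(t)|}{(|s-t|+1/n)^{1/2}}$$

satisfies $\|\Omega\|_p\le Cp^{1/2}$ for $p\ge\log n$. Every nondecreasing $G$ obeys

$$\rho(G,\iota+\delta Z)\le\max_T|G-\iota-\delta Z|+(1+2\Omega)/n.\tag{4}$$

For covariances $\Sigma,\Sigma'$ on a finite set, which is $T$ unless otherwise stated, put

(N10) $$d(\Sigma,\Sigma')=\min\max_t\|Y(t)-Y'(t)\|_2.$$

The minimum is over centred jointly Gaussian $Y,Y'$ with these covariances. By gluing, $d$ is a metric.

Finally, a kernel is *$\eta$-small* if it can be written

(N11) $$e(s,t)=\langle1_s,B_t\rangle+\langle B_s,1_t\rangle+\langle y_s,z_t\rangle+\langle z_s,y_t\rangle,$$

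where $B_t\in L^2[0,1]$, the vectors $y_t,z_t$ lie in some Hilbert space, and $|B_t|,|y_t|,|z_t|\le\eta$. The sum or difference of an $\eta$-small and an $\eta'$-small kernel is $(\eta+\eta')$-small.

## 3. Main theorems

We begin by comparing Gaussian laws.

**LEMMA 1.3.** *Let $e$ be $\eta$-small on a finite subset of $[0,1]$ containing 1.*

*(i) If $s\wedge t+e$ is a covariance, then $d(s\wedge t,\ s\wedge t+e)\le C\eta$.*

*(ii) If $\gamma>0$, $h+e$ is a covariance and $e(\cdot,1)=0$, then $d(h,h+e)\le C\gamma^{-1/2}\eta$.*

PROOF. Write $[a]$ for the Gram matrix of a family of vectors $a_t$. With $a_t=1_t$,

$$[a]+e+[B]+\tfrac12[y-z]=[a+B]+\tfrac12[y+z].$$

Adding a covariance with diagonal at most $C\eta^2$ moves a covariance by at most $C\eta$ in the metric $d$. Also $d([a],[a+B])\le\eta$. This proves (i).

For (ii), replace every family $v_t$ in (N11) by $v_t-tv_1$. This leaves $e$ unchanged and at most doubles the norms. Now use the same identity with $a_t=(I-K)^{1/2}(1_t-t)$, for which $[a]=h$, and with $(I-K)^{-1/2}(B_t-\int B_t)$ in place of $B_t$. ∎

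Small kernels will come from a dyadic decomposition. Fix $p\in[\log n,n]$, and let $T_p\subset T$ be the dyadic grid of mesh $2^{-J}\in[p/n,2p/n)$. This grid enters only the estimates. None of our couplings depends on $p$.

Let $P_j$ average over the dyadic cells of length $2^{-j}$, taken closed on the right, and let $P_{-1}=0$. Put $D_j=P_j-P_{j-1}$ and $R_j=I-\frac12(P_j+P_{j-1})$. For a symmetric bilinear form $\mathcal E$ on the range of $P_J$, telescoping $\mathcal E((I-P_j)f,(I-P_j)g)$ gives

$$\mathcal E(f,g)=\sum_{j=0}^J\{\mathcal E(R_jf,D_jg)+\mathcal E(D_jf,R_jg)\}.$$

So the kernel $\mathcal E(1_s,1_t)$ on $T_p$ is $\max_t|B_t|$-small, where

$$\langle B_t,x\rangle=\sum_{j=0}^J\mathcal E(R_j1_t,D_jx).\tag{5}$$

We have $B_0=0$. For $t>0$ let $I_j$ be the cell of level $j$ containing $t$, with $I_{-1}=(0,1]$. Then $|R_j1_t|\le1_{I_{j-1}}$ pointwise, and the supremum norm of $D_jx$ is at most $2^{j/2}|D_jx|$. Put

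$$g_x=\sum_j2^{j/2}|D_jx|\,1_{I_{j-1}}.$$

For $|x|\le1$,

$$\int g_x^2\le2\sum_{i,j}2^{-|i-j|/2}|D_ix||D_jx|\le C,\qquad g_x^2\le\sum_j2^j1_{I_{j-1}}.\tag{6}$$

To pass from $T_p$ to $T$, suppose that under $\Sigma$ every increment within a cell of $T_p$ has variance at most $v$. Extending a Gaussian coupling from $T_p$ to $T$ shows that

$$d(\Sigma,h)\le d(\Sigma|_{T_p},h|_{T_p})+v^{1/2}+2^{-J/2}.\tag{7}$$

The next two lemmas supply the approximation of the empirical process that we need. Put $\Gamma=\min(\gamma^{-1/2},\log^2n)$.

**LEMMA 1.4.** *Let $U_1,\dots,U_N$ consist of $N/n$ independent copies of the sample, and let $(U_i')$ be an independent copy of these. Put $\Delta_i(t)=1_t(U_i)-1_t(U_i')$ and $\hat h(s,t)=(2N)^{-1}\sum\Delta_i(s)\Delta_i(t)$. Then*

$$\|d(\hat h,h)\|_p\le C\Gamma(p/n)^{1/2},\qquad\log n\le p\le n.$$

PROOF. We have $E\hat h=h$. Apply (5) to the form whose kernel is $\hat h-h$. Then $B_t=\sum(\xi_i-E\xi_i)$, where the $\xi_i$ are independent and

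$$|\langle\xi_i,x\rangle|\le N^{-1}\{g_x(U_i)+g_x(U_i')\}.$$

The average law of the $U_i$ is uniform. By (6), therefore, (D) applies with $\sigma^2\le C/n$, $a\le C(np)^{-1/2}$ and $\sum E|\xi_i|^2\le C(J+1)/n$. Thus $\|\max_t|B_t|\|_p\le C(p/n)^{1/2}$. In (7) take $v$ to be the largest fraction of the $2N$ points lying in one cell. Bernstein's inequality gives $\|v\|_p\le Cp/n$. Lemma 1.3(ii) now proves the bound with $\gamma^{-1/2}$.

For the other bound, form the vectors $(2N)^{-1/2}(1_I(U_i)-1_I(U_i'))_I$, indexed by all dyadic intervals $I$ with endpoints in $T$. Their squared norms are at most $CN^{-1}\log n$. Let $\hat\Sigma$ be the sum of their outer products, and let $\Sigma=E\hat\Sigma$. Each $(0,t]$ is a disjoint union of at most $C\log n$ of these intervals, so

$$d(\hat h,h)\le C(\log n)^{1/2}\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}\le C(\log n)^{1/2}\int_0^\infty\omega_\lambda\lambda^{-1/2}\,d\lambda.$$

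Here $\omega_\lambda=\lambda\|(\hat\Sigma+\lambda)^{-1}-(\Sigma+\lambda)^{-1}\|_{\rm op}$, and we used the resolvent formula for the square root.

Since $\omega_\lambda\le\min(1,C\lambda^{-1}\log n)$, the integral outside $[1/n,n]$ is at most $C\delta\log n$. Also

$$\omega_\lambda\le\min\big(1,\ 2\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|_{\rm op}\big).$$

The matrix inequality in (D), with $\sigma=1$, gives $\|\omega_\lambda\|_p\le C(p\log n/(n\lambda))^{1/2}$. Integration over $[1/n,n]$ completes the proof. ∎

**LEMMA 1.5.** *There is a coupling with $\|\rho(\hat F_n,\iota+\delta Z)\|_p\le C\Gamma p/n$ for $\log n\le p\le n$.*

PROOF. Let $S_k$ be the centred counting process on $T$ of $2^k$ independent copies of the sample. Take $N=2^kn$ in Lemma 1.4. Choosing one member of each pair $(U_i,U_i')$ by a random sign realizes

$$S_k=\tfrac12S_{k+1}+\tfrac12\sum\varepsilon_i\Delta_i.$$

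Condition on the pairs. Couple $\sum\varepsilon_i\Delta_i$ with $N(0,2N\hat h)$ by Theorem 1.1, and couple the latter with $N(0,2Nh)$ by (N10). The last vector is independent of the pairs, because its conditional law does not depend on them. The error in each coordinate has $L^p$ norm at most

$$C(p+\log N)+C(Np)^{1/2}\|d(\hat h,h)\|_p\le C2^{k/2}\Gamma p.$$

Put $Y_k=2^{-k}S_k+((1-2^{-k})n)^{1/2}Z$, with independent summands. We have coupled $Y_k$ with $Y_{k+1}$ with coordinate errors at most $C2^{-k/2}\Gamma p$. Once $2^k\ge n$, Hoeffding's inequality gives $\|Y_k(t)-n^{1/2}Z(t)\|_p\le Cp^{1/2}$. Glue these couplings, sum the errors, and use $Y_0=n(\hat F_n-\iota)$ and (4). ∎

Direct inversion of Lemma 1.5 produces the time-changed process $-Z\circ F_n^*$. Its distance from $-Z$ is the Bahadur–Kiefer error. The next theorem avoids that loss. The flow used in its proof is related to the flows of bridges of Bertoin and Le Gall [1], where the covariance is that of the Brownian bridge.

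**THEOREM 1.2.** *Suppose $\gamma>0$. There is a random increasing homeomorphism $\phi$ of $[0,1]$, having the same law as $\phi^{-1}$, and a coupling of $\phi$ with $Z$ such that*

$$\|\rho(\phi,\iota+\delta Z)\|_p\le C\Lambda p/n,\qquad\log n\le p\le n.$$

PROOF. *The flow.* Let $\tilde Z$ be the Bernstein polynomial of $Z$, of degree $m$ so large that $\sup_t\|\tilde Z(t)-Z(t)\|_2\le\delta$. Its covariance is a finite sum $\tilde h(s,t)=\sum v_k(s)v_k(t)$, with polynomials $v_k$ vanishing at 0 and 1. Like $h$, it is 1-Lipschitz in each variable. Moreover

$$\int f\,d\tilde Z=\sum_{i=1}^m\{Z(i/m)-Z((i-1)/m)\}\int f\beta_i,$$

where the $\beta_i$ are beta densities with average 1. Jensen's inequality gives

$$\operatorname{Var}\int f\,d\tilde Z\le\int f^2.\tag{8}$$

Cut off the $v_k$ smoothly outside $[0,1]$, and solve

$$d\phi_u(t)=\delta\sum v_k(\phi_u(t))\circ dw_k(u),\qquad\phi_0=\iota.$$

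By (E), $\phi=\phi_1$ is an increasing homeomorphism of $[0,1]$ with the same law as its inverse. The Itô correction is $\frac12\delta^2\sum v_kv_k'$, and $|\sum v_kv_k'|\le1$ by the Lipschitz property of $\tilde h$. Hence, for $u\le1$,

$$\phi_u=\iota+\delta N_u+a_u,\qquad\sup_t|a_u(t)|\le1/(2n).\tag{9}$$

Here $N$ is a martingale with covariance rate $\Sigma_u(s,t)=\tilde h(\phi_u(s),\phi_u(t))$. By (C),

$$\big\|\max_T|\phi_u-\iota|\big\|_p\le C(p/n)^{1/2}.\tag{10}$$

For a cell $I$ of $T_p$, let $y$ be the supremum over $u\le1$ of the $L^p$ norm of the length of $\phi_u(I)$. By (8), (9) and (C), $y\le2^{-J}+1/n+C(py/n)^{1/2}$. Thus $y\le C2^{-J}$, and

$$M_u=2^J\max_I|\phi_u(I)|\quad\text{satisfies}\quad\|M_u\|_p\le C.\tag{11}$$

*The covariance along the flow.* We claim that

$$\|d(\Sigma_u,h)\|_p\le C\Lambda(p/n)^{1/2},\qquad0\le u\le1.\tag{12}$$

Fix $u$ and write $t'=\phi_u(t)$. By the choice of $m$, (7) and (11), it suffices to compare $h(s',t')$ with $h(s,t)$ on $T_p$. Their difference is $e_1-e_2$, where

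$$e_1(s,t)=s'\wedge t'-s\wedge t,\qquad e_2(s,t)=\langle K1_{s'},1_{t'}\rangle-\langle K1_s,1_t\rangle.$$

The kernel $e_1$ belongs to the form $\mathcal E(f,g)=\int fg\,d(\phi_u-\iota)$. For $|x|\le1$, formula (5) reads

$$\langle B_t,x\rangle=\delta\int f\,dN_u+\int f\,da_u,\qquad f=\sum_j(R_j1_t)(D_jx),$$

with integration in the space variable. Pointwise, $|f|\le g_x$. By (6) and (8), the martingale $r\mapsto\int f\,dN_r$ has bracket rate at most $\int f^2d\phi_r\le CM_r$. So the first term has $L^p$ norm at most $C(p/n)^{1/2}$. The $j$-th summand of $f$ has at most three nonzero pieces and is bounded by $2^{j/2}$. So the second term is at most $C2^{J/2}/n\le C\delta$.

For fixed $t$, the function $f$ depends on only $J+1$ Haar coefficients of $x$. A $\frac12$-net of that unit sphere can be chosen with at most $5^{J+1}\le n^C$ points. Consequently $e_1$ is $\eta$-small, where

$$\eta=\max_t|B_t|,\qquad\|\eta\|_p\le C(p/n)^{1/2}.$$

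By Lemma 1.3(i), the families $(1_t)$ and $(1_{t'})$ have isometric copies within $C\eta$ of each other in one Hilbert space. Composing the two partial isometries gives a contraction $O$ of $L^2[0,1]$ such that

$$1_{t'}=O1_t+z_t,\qquad|z_t|\le C\eta.$$

Put $y_t=\frac12K(1_{t'}-1_t)$. Then

$$e_2(s,t)=\langle y_s,(I+O)1_t+z_t\rangle+\langle(I+O)1_s+z_s,y_t\rangle.$$

Hence $e_2$ is $C(\eta+\max|y_t|)$-small. By (3) and (10), $\|\max|y_t|\|_p\le C\kappa(p/n)^{1/2}$. Since $e_1-e_2$ vanishes at $t=1$, Lemma 1.3(ii) proves (12).

*The coupling.* Choose, measurably in $\Sigma_u$, a minimizing pair $Y\sim N(0,\Sigma_u)$, $Y'\sim N(0,h)$ in (N10). Write it as $Y'=\mathsf R_uY+\mathsf S_ug$, with $g$ standard normal and independent of $Y$. With a new Brownian motion $w'$, define on $T$

$$N'=\int\mathsf R_u\,dN_u+\int\mathsf S_u\,dw'_u.$$

This martingale has the constant covariance rate $h$. By Lévy's theorem, $N_1'$ is distributed as $Z$ on $T$, and we extend it to a copy of $Z$. Each coordinate of $N-N'$ has bracket at most $\int_0^1d(\Sigma_u,h)^2du$. By (C) and (12),

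$$\big\|\max_T|N_1-N_1'|\big\|_p\le C\Lambda\delta p.$$

Now (9) and (4) complete the proof. ∎

**THEOREM 1.3.** *Let $X_1,\dots,X_n$, $n\ge8$, be independent with continuous distribution functions, and suppose $\gamma>0$. They can be defined on one probability space with $Z$ so that*

$$P\big[n^{1/2}\rho(L_n^*,Z)>C\Lambda(\log n+x)\big]\le e^{-x}\qquad\text{for all }x\ge0.$$

PROOF. Glue the couplings of Lemma 1.5 and Theorem 1.2 along their Gaussian marginal. Since $\Gamma\le\Lambda$, the error $\epsilon_1=\rho(\tilde F_n,\phi)$ has $L^p$ norm at most $C\Lambda p/n$ for $\log n\le p\le n$.

Because $\phi^{-1}$ has the law of $\phi$, we may use Theorem 1.2 a second time. It glues to $\phi^{-1}$ another copy of the Gaussian process, which we now call $Z$, such that $\epsilon_2=\rho(\phi^{-1},\iota+\delta Z)$ satisfies the same bound.

Given $t$, let $s=\phi(F_n^*(t))$. Since $\tilde F_n(F_n^*(t))=t$, we have $|s-t|\le\epsilon_1$. Also $F_n^*(t)=\phi^{-1}(s)$. Therefore

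$$|F_n^*(t)-t-\delta Z(t)|\le\epsilon_2+\epsilon_1+\delta\Omega(\epsilon_1+1/n)^{1/2}\le\epsilon_2+2\epsilon_1+(1+\Omega^2)/n.$$

Thus $\|n^{1/2}\rho(L_n^*,Z)\|_p\le C\Lambda p$ for $\log n\le p\le n$. For $p>n$ the same bound follows from $|L_n^*|\le n^{1/2}$ and $\|\sup|Z|\|_p\le Cp^{1/2}$. Apply Markov's inequality with $p=\log n+x$. ∎

For a common distribution $\gamma=\kappa=1$, and we recover the rate of [3]. We next show that neither the logarithm nor the factor $\Lambda$ can be removed.

**THEOREM 1.4.** *(i) For all continuous $F_1,\dots,F_n$, we have $r_n\ge c\gamma n^{-1/2}\log n$.*

*(ii) For $C\le\lambda\le n^{1/4}$ there are continuous $F_1,\dots,F_n$ with $\Lambda\le\lambda$ and $r_n\ge c\lambda n^{-1/2}$. They can be chosen with $\kappa\le2$, or alternatively with $\gamma\ge c$.*

PROOF. (i) Assume $\gamma>0$. By (N7), $Z$ is distributed as $\gamma^{1/2}W^0$ plus an independent centred Gaussian process, where $W^0$ is the Brownian bridge. Divide $[0,1]$ into $k\ge2$ equal cells. By Jensen's inequality, the largest decrease of $Z$ across a cell has mean at least $c(\gamma k^{-1}\log k)^{1/2}$. Since $F_n^*$ increases, $L_n^*$ decreases by at most $n^{1/2}/k$ across a cell. Hence

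$$2r_n\ge c(\gamma k^{-1}\log k)^{1/2}-n^{1/2}/k.$$

Take $k=\lceil C_1n/(\gamma\log n)\rceil$ with $C_1$ large.

(ii) Let $na=\lfloor n/4\rfloor$ and $nb=na+k$, where $2n^{1/2}<k\le n/2$, and let $0\le l\le k/2$. Take $k-l$ observations uniform on $(a,b]$, take $n-k-l$ uniform on its complement in $[0,1]$, and take $2l$ from the equal mixture of these two laws. Their average distribution is uniform.

Put $\sigma_t=n(\hat F_n(t)-t)$ and $v=\operatorname{Var}(\sigma_b-\sigma_a)=l/2$. The range of $K$ is spanned by $1$ and $1_{(a,b]}$. Therefore

$$\gamma\ge v/k,\qquad\kappa^2\le n/k,\qquad\Lambda^2\le n/v.$$

Consider $D=n(U_{(nb)}-U_{(na)})-k$. Given $\sigma=(\sigma_a,\sigma_b)$, the three intervals contain independent uniform samples. Outside an event of probability $Ce^{-cn}$, each count is at least half its mean.

In that case $E[nU_{(j)}\mid\sigma]$ is within 2 of $\Theta(j)$, where $\Theta$ is the polygon through $(0,0)$, $(na+\sigma_a,na)$, $(nb+\sigma_b,nb)$ and $(n,n)$. The slopes of $\Theta$ differ from 1 by at most

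$$C\{(|\sigma_a|+|\sigma_b|)/n+|\sigma_b-\sigma_a|/k\}.$$

The fourth moments of the counts now give

$$\|E[D\mid\sigma]-(\sigma_a-\sigma_b)\|_2\le C\{1+(nv)^{1/2}/k\}.$$

For large $n$, the event $n^{1/2}\le\sigma_a\le2n^{1/2}$ has probability at least $c$. On it, $U_{(na)}$ lies in the first interval and $U_{(nb)}$ does not, so they are conditionally independent. The formula for the variance of a beta law then gives $\operatorname{Var}(D\mid\sigma)\ge cn^{1/2}$.

Compare the increments of $n^{1/2}L_n^*$ and $n^{1/2}Z$ between $na/(n+1)$ and $nb/(n+1)$. Their $L^2$ norms are within $C$ of $\|D\|_2$ and $v^{1/2}$, respectively. We conclude that

$$2n^{1/2}r_n\ge(v+cn^{1/2})^{1/2}-v^{1/2}-C\{1+(nv)^{1/2}/k\}.\tag{13}$$

If $n^{1/2}\le v\le c_0k$ with $c_0$ small, the right side is at least $c(n/v)^{1/2}$. Take $l=\lceil2n/\lambda^2\rceil$, and take either $k=\lfloor n/2\rfloor$ or $k=\lceil v/c_0\rceil$. ∎

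Either of the following assumptions keeps $\Lambda$ bounded. The $F_i$ may depend on $n$, and the constants in the assumptions may not.

ASSUMPTION A. The $F_i$ are mutually absolutely continuous, and $\int(dF_i/dF_j)^2dF_j\le M$ for all $i,j$.

ASSUMPTION B. Each $F_i$ is one of finitely many fixed distributions, each of which occurs at least $\alpha n$ times, with $\alpha>0$. These distributions cannot be divided into two nonempty groups with every member of one singular to every member of the other.

Assumption A covers, for example, normal observations with a common variance and bounded means.

**COROLLARY 1.1.** *For continuous distributions satisfying Assumption A or B, the ratio $r_n/(n^{-1/2}\log n)$ is bounded away from 0 and $\infty$.*

PROOF. By Theorems 1.3 and 1.4(i), it suffices to bound $\kappa$ above and $\gamma$ below. Under A, convexity gives $|b_i'|^2\le M$. Under B, $b_i'\le1/\alpha$. This bounds $\kappa$.

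Let $m_i$ and $s_i^2$ be the mean and variance of $f(U_i)$, and let $\omega_{ij}$ be the mass of $dF_i\wedge dF_j$. The triangle inequality in $L^2(dF_i\wedge dF_j)$ gives

$$\omega_{ij}^{1/2}|m_i-m_j|\le s_i+s_j.$$

Under A, Jensen's inequality yields $\omega_{ij}\ge\int(1+dF_i/dF_j)^{-1}dF_i\ge1/(1+M)$. Under B, any two populations are joined by a chain of fixed positive overlaps. In both cases the variance of the $m_i$ is at most a constant times $n^{-1}\sum s_i^2$. For $f$ as in (N7) these two quantities sum to 1, so $\gamma$ is bounded below. ∎

The last condition in Assumption B cannot be omitted. Let 4 divide $n$, and put $l=0$ and $k=n/2$ in (13). Two equally frequent populations, uniform on $(\frac14,\frac34]$ and on its complement, then have $r_n\ge cn^{-1/4}$ for large $n$. This is nearly the worst case.

**THEOREM 1.5.** *For all continuous $F_1,\dots,F_n$, we have $r_n\le Cn^{-1/4}(\log n)^{1/2}$. Conversely, for every large $n$ there are continuous $F_1,\dots,F_n$ such that*

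$$E\rho(L_n^*,Y)\ge cn^{-1/4}(\log n)^{1/2}$$

*for every coupling with a separable Gaussian process $Y$, whatever its mean and covariance.*

PROOF. In the coupling of Lemma 1.5, $\epsilon=\rho(\tilde F_n,\iota+\delta Z)$ satisfies $\|\epsilon\|_2\le Cn^{-1}\log^3n$. With $s=F_n^*(t)$ we have $|t-s-\delta Z(s)|\le\epsilon$. Hence

$$\rho(L_n^*,-Z)\le\epsilon/\delta+\Omega\,(\delta\sup|Z|+\epsilon+1/n)^{1/2}.$$

Since $-Z$ has the law of $Z$, the Cauchy–Schwarz inequality gives the upper bound.

For the converse, let $w=\lfloor n^{1/2}\rfloor$, $m=\lfloor n/(4w)\rfloor$ and $na=\lfloor n/4\rfloor$. Starting at $a$, place $m$ consecutive pairs of blocks, each block of length $w/n$. In the first block of each pair, put one uniform observation in each cell of length $1/n$. In the second, put $w$ observations uniform on the whole block. Let the remaining observations be uniform on the rest of $[0,1]$. The average distribution is uniform, and $\sigma=n(\hat F_n(a)-a)$ is asymptotically $N(0,n/8)$.

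Put $j_k=na+2w(k-1)+\lfloor w/2\rfloor$ for $1\le k\le m$, and define the seminorm

$$\Phi(x)=n^{1/2}\max_{k,l}\big|x(j_k/(n+1))-x(j_l/(n+1))\big|.$$

If $|\sigma|\le w/4$, every $U_{(j_k)}$ lies in a first block, and $nU_{(j_k)}-j_k\in[-\sigma-1,-\sigma]$. Then $\Phi(L_n^*)\le2$.

If $|\sigma+w|\le w/4$, every $U_{(j_k)}$ lies in a second block. Given $\sigma$, the variables $nU_{(j_k)}-j_k$ are then independent copies of a constant plus $w\,\mathrm{Beta}(r,w+1-r)$, where $w/5\le r\le4w/5$. Let $a_n=c_1(w\log n)^{1/2}$ with $c_1$ small. By Stirling's formula, each copy exceeds its mode by $a_n$ with probability at least $n^{-1/4}$, and the same holds for falling short by $a_n$. Since $m\ge cn^{1/2}$, we have $\Phi(L_n^*)\ge a_n$ with conditional probability tending to 1.

So $\Phi(L_n^*)\le2$ and $\Phi(L_n^*)\ge a_n$ each have probability at least an absolute constant $2c_2$. Suppose that $E\rho(L_n^*,Y)\le\theta^2\delta a_n$, where $\theta<\min(c_2,1/6)$. By Markov's inequality, $|\Phi(Y)-\Phi(L_n^*)|\le2\theta a_n$ outside an event of probability $\theta$. For large $n$ it follows that

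$$P[\Phi(Y)\le3\theta a_n]\ge c_2,\qquad P[\Phi(Y)>a_n/2]\ge c_2.$$

By (F), the first inequality bounds the second probability by $(1-c_2)^{1/(12\theta)}$. This is a contradiction when $\theta$ is a small absolute constant. ∎
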